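# The Value of Non-Monotonicity: Sharp Complexity of Convex Minimization in Terms of Memory and Rejected Trial Points

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how much a non-monotone acceptance rule can save in the worst case. We consider all methods, possibly randomized, that use function values and gradients, accept a trial point only below a reference value of memory $M$, and reject at most $r$ trial points. Memory equals 1 for monotone methods. It is finite for the accumulated-decrease and averaged rules, but not for the plain maximum rule. Suppose that the dimension is unrestricted and the objective is uniformly convex with Lipschitz gradient and condition number $\kappa\ge500$. We prove that the optimal number of evaluations for reducing the error by a factor $e^{\Lambda}$, $\Lambda\ge10$, is of order $\sqrt\kappa\,\Lambda+\kappa\Lambda^2/(M(r+\Lambda))$. For convex functions with $L$-Lipschitz gradient, initial distance $R$ and accuracy $\epsilon$, it is of order $\sqrt K+K/(M(r+1))$, where $K=LR^2/\epsilon\ge4$.

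**Keywords** Non-monotone line search; non-quasi-Newton method; oracle complexity; lower bound; acceleration; unconstrained optimization

## 1 Introduction

We study the unconstrained problem

$$\min f(x),\qquad x\in R^n,\tag{1}$$

where $f$ is convex with gradient $g$, minimizer $x^*$ and minimum $f^*$. The starting point is $x_0=0$. We write $f_k=f(x_k)$, $g_k=g(x_k)$ and $s_k=x_{k+1}-x_k$.

Liu [1] combined the non-quasi-Newton family, whose updates use function values as well as gradients (see also [2]), with a non-monotone line search. He studied its convergence on uniformly convex functions. The accepted steps satisfy $g_j^Ts_j\le0$ and

$$f_{k+1}\le f_h+\varepsilon_1\sum_{j=h}^{k}g_j^Ts_j\quad\text{for some }h\text{ with }\max\{0,k-M_0\}\le h\le k,\tag{2}$$

where $0<\varepsilon_1<1$. His motivation was that non-monotone methods are more efficient than monotone ones. We ask how large that advantage can be.

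In 1986, Grippo, Lampariello and Lucidi [3] introduced the maximum rule. Toint [4] used accumulated predicted decreases as in (2), and in 2004 Zhang and Hager [5] proposed an averaged rule. The analyses in [6,7,8] show that non-monotone methods retain the orders of convergence of monotone ones, but they show no gain. The recent bounds for BFGS in [9] count iterations and not trial points.

The classical lower bounds [10,11,12] put no restriction on the values at the evaluated points. Accelerated methods with monotone iterates exist [13,14], but they evaluate further points that do not become iterates. For gradient descent with prescribed stepsizes, there are results on the overshooting caused by long steps [15] and on the limits of acceleration [16]. We know of no earlier result relating non-monotonicity, discarded evaluations and speed for general methods.

We use the following model. At iteration $k$ a method holds a *reference value* $C_k$, with $C_0=f_0$. It chooses trial points $z$ by any measurable rule that depends on the earlier data and a random seed, and it receives $f(z)$ and $g(z)$. It may *accept* $z$ as $x_{k+1}$ only if $f(z)\le C_k$, and it then chooses $C_{k+1}\le C_k$. A trial point that is not accepted, for any reason, is *rejected*.

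We call $C_k-f_{k+1}$ the *slack* of the step. The method has *memory* $M\ge1$ if, on every function of the class considered,

$$\sum_{k\ge a}(C_k-f_{k+1})\le M\,(C_a-f^*)\quad\text{for every }a.\tag{3}$$

Monotone methods have memory 1, and rule (2) gives memory $2(M_0+1)/\varepsilon_1$ (Lemma 2.1). The search directions are unrestricted, so the whole non-quasi-Newton family is included.

A run is *$(N,r)$-successful* if $x_0$ or one of the first $N$ trial points has value at most $f^*+\epsilon$, with at most $r$ rejections before it. Let $N^*(M,r)$ be the least $N$ such that, in every dimension, some method of memory $M$ is $(N,r)$-successful with probability at least $1/2$ on each function of the class. The method knows $\epsilon$ and the constants of the class.

With the notation and parameter ranges of the abstract, we prove

$$N^*(M,r)\asymp\sqrt\kappa\,\Lambda+\frac{\kappa\Lambda^2}{M(r+\Lambda)}\qquad\text{and}\qquad N^*(M,r)\asymp\sqrt K+\frac{K}{M(r+1)}$$

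for the uniformly convex and convex classes, respectively. Here $\asymp$ means equality up to absolute constant factors. Three consequences follow.

- Gradient descent has the optimal order among monotone methods that reject nothing.
- Without rejections, memory $M$ gains a factor of order $M$, until the accelerated rate is reached.
- A method of optimal order must reject a fraction of order at least $1/M$ of its trial points in the worst case, when $M$ is small compared with $\sqrt\kappa$ or $\sqrt K$.

The lower bounds use three known tools: maxima of affine functions [10], smoothing by infimal convolution [17], and random hidden directions [18]. The new ingredients are randomly placed walls, which force either short steps or rejections, and a construction that stops a method from keeping its reference value high as the accuracy increases.

The upper bounds are attained by repeating Algorithm 1. It borrows the auxiliary point of Nesterov's method [11], the projections onto level cuts used by Lan [19], and the idea of restarting after an increase [20]. It uses the averaged rule and is not claimed to satisfy (2) or a Wolfe condition.

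**Algorithm 1**

The data are the current iterate $x$, its reference value $C\ge f(x)$, a ball $\mathcal B$ with centre $c$ and radius $R$, a number $\alpha>0$ with $\Gamma=LR^2/\alpha\ge1$, and an integer $1\le\nu\le\sqrt\Gamma$. Put

$$\eta=\frac{\nu\alpha}{400\Gamma},\qquad H=\min\Big\{M,\frac{\sqrt\Gamma}{\nu}\Big\},\qquad N_0=\Big\lceil2\sqrt\Gamma+\frac{8\alpha}{\eta H}\Big\rceil,$$

$$\mathcal H(z)=\{u\in\mathcal B:\ g(z)^T(u-z)\le-\alpha\}.$$

Step 1. Set $v=c$, $i=1$, $W=0$.

Step 2. Replace $v$ by its projection onto $\mathcal H(x)$. Set $T=\eta\min\{i,H\}$ and

$$z=\begin{cases}x-g(x)/L,&\|g(x)\|^2\ge LT,\\ x+(T/\alpha)(v-x),&\text{otherwise.}\end{cases}$$

Step 3. Compute the *excess* $\xi=\max\{0,f(z)-f(x)+T/2\}$ and add $\xi/T^2$ to $W$. If $f(z)\le C$, accept $z$ and set $x:=z$, $C:=C-(C-f(z))/M$, $i:=i+1$. Otherwise reject $z$ and set $i:=1$.

Step 4. Replace $v$ by its projection onto $\mathcal H(z)$. Stop if $W>16\Gamma/\alpha$ or if $N_0$ trial points have been evaluated. Otherwise go to Step 2.

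The algorithm also stops if a set onto which it must project is empty.

## 2 Preliminary assumptions and lemmas

We consider two classes of functions. Neither requires second derivatives.

**Assumption 1.** $f$ is uniformly convex with modulus $\mu$, $g$ is $L$-Lipschitz, and $f_0-f^*\le\Delta$. We put $\kappa=L/\mu$ and $\Lambda=\ln(\Delta/\epsilon)$.

**Assumption 2.** $f$ is convex, $g$ is $L$-Lipschitz, and $\|x_0-x^*\|\le R$. We put $K=LR^2/\epsilon$.

Under either assumption we have [11, Theorem 2.1.5]

$$f(x)\ge f(z)+g(z)^T(x-z)+\frac1{2L}\|g(z)-g(x)\|^2.\tag{4}$$

In particular, the step $x\mapsto x-g(x)/L$ does not increase the distance to $x^*$.

**Lemma 2.1.** (a) If $C_{k+1}=C_k-p_k(C_k-f_{k+1})$ with $1/M\le p_k\le1$, the method has memory $M$. In particular, a monotone method has memory 1.

(b) On convex functions, a method whose accepted steps satisfy $g_k^Ts_k\le0$ and (2) has memory $2(M_0+1)/\varepsilon_1$.

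**Proof.** In (a), $C_k\ge f_k\ge f^*$ and $C_k-f_{k+1}\le M(C_k-C_{k+1})$. Summation gives (3).

For (b), put $t_j=-g_j^Ts_j$ and

$$C_k=\max_{\max\{0,k-M_0\}\le h\le k}\Big(f_h-\varepsilon_1\sum_{j=h}^{k-1}t_j\Big)\ge f_k.$$

By (2), $f_{k+1}\le C_k-\varepsilon_1t_k$, and hence $C_{k+1}\le C_k-\varepsilon_1t_k$. Thus $\sum_{j\ge a}t_j\le(C_a-f^*)/\varepsilon_1$.

Convexity gives $f_j-f_{j+1}\le t_j$, so $C_k-f_{k+1}\le\sum_{j=k-M_0}^kt_j$ for $k\ge a+M_0$. Each of the first $M_0$ terms of (3) is at most $C_a-f^*$. Adding these bounds proves (b). ∎

### Properties of Algorithm 1

In the next two lemmas, $f$ is convex with $L$-Lipschitz gradient, $x^*\in\mathcal B$, and the input satisfies $\|x-x^*\|\le2R$. Note that

$$T\le\eta H\le\frac{\alpha}{400\sqrt\Gamma}.\tag{5}$$

Every trial point is a gradient step or a convex combination of $x$ and a point of $\mathcal B$. Hence $\|x-x^*\|\le2R$ and $\|v-x\|\le4R$ throughout.

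**Lemma 2.2.** Algorithm 1 rejects at most $\nu-1$ trial points, and the sum of all excesses is less than $\alpha$.

**Proof.** A gradient step has $\xi=0$. For a step of the second kind, $g(x)^T(z-x)\le-T$, so

$$\xi\le\frac L2\|z-x\|^2\le\frac{8\Gamma T^2}{\alpha}.$$

The stopping test therefore keeps $W\le24\Gamma/\alpha$. By (5), $\sum\xi\le W(\eta H)^2<\alpha$.

Cut the run into epochs, ending an epoch at each rejection. Number the trials of one epoch $1,2,\dots$, and let $d_i$ be the value of $C-f(z)$ at trial $i$, before $C$ is updated. With $d_0=0$,

$$d_i\ge(1-1/M)d_{i-1}+T_i/2-\xi_i.$$

Let $h=\min\{i,H\}$. There are at least $h/2$ integers $t\in[0,h/2]$. For each of them, $(1-1/M)^t\ge1/2$ and $T_{i-t}\ge\eta h/2$. Since $T_l\le\eta h$ for $l\le i$, it follows that

$$d_i\ge\frac{\eta h^2}{16}-\eta^2h^2\sum_{l\le i}\frac{\xi_l}{T_l^2}.$$

A rejection means $d_i<0$. An epoch that ends in a rejection thus adds more than $1/(16\eta)=25\Gamma/(\nu\alpha)$ to $W$. There are fewer than $\nu$ such epochs. ∎

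**Lemma 2.3.** If the input satisfies $f(x)-f^*\le4\alpha$, the output satisfies $f(x)-f^*\le2\alpha$. The number of trial points is $O(\sqrt\Gamma+\Gamma/(M\nu))$.

**Proof.** The bound on the number of trials follows from the formula for $N_0$. If some iterate has error at most $\alpha$, Lemma 2.2 shows that the final error is at most $2\alpha$.

Suppose instead that all iterates have error greater than $\alpha$. The same is then true of the rejected points, since they satisfy $f(z)>C\ge f(x)$. By convexity, $x^*$ belongs to every set onto which $v$ is projected. The squared displacements of $v$ therefore sum to at most $\|c-x^*\|^2\le R^2$.

Consider a trial with $\xi>0$, which must be of the second kind. Put $\theta=T/\alpha\le1/2$, $y=g(z)-g(x)$ and $b=g(z)^T(z-x)+T$. By (4),

$$b\ge\xi+\frac T2+\frac{\|y\|^2}{2L},\qquad\text{so}\qquad\|g(z)\|^2\le2\|y\|^2+2LT\le4Lb.$$

Moreover,

$$g(z)^T(v-z)+\alpha=\frac{(1-\theta)b+\theta T}{\theta}\ge\frac b{2\theta}.$$

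The squared displacement in Step 4 is thus at least $b/(16L\theta^2)\ge\alpha^2\xi/(16LT^2)$. Summation gives $W\le16\Gamma/\alpha$, so the algorithm performs all $N_0$ trials.

At most $\nu H+\nu\le2\sqrt\Gamma$ trials are rejected or have $T<\eta H$. The accepted steps therefore decrease $f$ by at least

$$(N_0-2\sqrt\Gamma)\eta H/2-\sum\xi>3\alpha.$$

The final error is then less than $\alpha$, a contradiction. ∎

### A random family of hard functions

Fix positive integers $J,q,\beta$ and a number $\lambda$, with

$$m=\beta q,\qquad\lambda\ge480m^2,\qquad\sigma=3\beta\sqrt q.\tag{6}$$

Then $\sigma^2\le\lambda$. There are $2J$ *stages*, and stage $j$ has scale $\rho_j=10^{1-j}$. Odd stages are *valleys*, with $n_j=q$. Even stages are *chains*, with $n_j=m$. Put $\sigma_j=2m/\sqrt{n_j}\le\sigma$.

Stage $j$ has directions $u_{j,1},\dots,u_{j,n_j}$, and a valley has one more direction $u_{j,0}$. Each direction is given its own group of $d$ coordinates and is drawn uniformly from the $d$ coordinate vectors of that group. The directions are therefore orthonormal.

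In a valley, let $\tau_{j,i}$ be uniform on $[\frac{2i-1}{4q},\frac{2i}{4q}]$ for $1\le i\le q$. All these random choices are independent.

Define affine functions by

$$\begin{aligned}\text{valley:}\quad&\ell_{j,0}(x)=2\rho_j-2u_{j,0}^Tx,&&b_{j,i}(x)=\ell_{j,0}(x)+2\beta(u_{j,0}^Tx-\tau_{j,i}\rho_j),\\ \text{chain:}\quad&\ell_{j,0}(x)=0,&&b_{j,i}(x)=(2-i/m)\rho_j,\end{aligned}$$

and in both cases

$$\ell_{j,i}(x)=b_{j,i}(x)-\sigma_ju_{j,i}^Tx,\qquad1\le i\le n_j.$$

We call the functions $\ell_{j,i}$ *links*. The links of a valley with $i\ge1$ are its *walls*. Each link of stage $j$ involves at most two directions, has gradient norm at most $\sigma$, and is at most $2\rho_j$ at the origin. With $\delta_j=\rho_j/(2n_j)$, the definitions give, at every point,

$$b_{j,i}-b_{j,i+1}\ge\delta_j,\qquad\max\{\ell_{j,0},b_{j,i}\}\ge\rho_j.\tag{7}$$

For the second inequality in a valley, treat the cases $u_{j,0}^Tx\le\tau_{j,i}\rho_j$ and $u_{j,0}^Tx\ge\tau_{j,i}\rho_j$ separately, and use $\tau_{j,i}\le1/2$.

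Taking $u_{j,0}=0$ in a chain, set

$$a_1=0,\qquad a_{j+1}=a_j+\rho_j\Big(u_{j,0}+n_j^{-1/2}\sum_{i=1}^{n_j}u_{j,i}\Big),\qquad x^*=a_{2J+1}.$$

Then $\|a_l-a_j\|\le2\rho_j$ for $l>j$, and every link is nonpositive at $x^*$.

Let $V_j$ be the maximum of $0$ and all links of stages $1,\dots,j$, with $V_0=0$. For $1\le j\le2J$, put

$$\Phi_j(x)=\tfrac12\|x-a_j\|^2+3\rho_j\|x-a_j\|-9\rho_j^2,\qquad G_j=\Phi_j+30\rho_jV_j.$$

Also put $G_0(x)=\|x\|^2-9$ and $G_{2J+1}(x)=\frac12\|x-x^*\|^2$. The objective is the Moreau envelope

$$f(z)=\min_p\Big\{F(p)+\frac\lambda2\|p-z\|^2\Big\},\qquad F=\max_{0\le j\le2J+1}G_j.\tag{8}$$

We use the following standard properties of the envelope. The minimizing $p$, called the proximal point, satisfies $g(z)=\lambda(z-p)\in\partial F(p)$. The functions $f$ and $F$ have the same minimum, and $f\le F$. Since $F$ is uniformly convex with modulus 1, $f$ has modulus $\lambda/(\lambda+1)$ and a $\lambda$-Lipschitz gradient.

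**Lemma 2.4.** Let $1\le j\le 2J$. If $V_j(x)\ge\rho_j/2$ and all links of later stages are at most $\rho_j/2$ at $x$, then $G_j(x)\ge6\rho_j^2$ and $G_l(x)\le G_j(x)$ for all $l>j$. Furthermore, $f^*=0$ and $f(0)\le51$.

**Proof.** The first inequality follows from $\Phi_j\ge-9\rho_j^2$. Put $t=\|x-a_j\|/\rho_j$. The later links do not change $V_j(x)$, so

$$G_l(x)\le\rho_j^2\big[\tfrac12(t+2)^2+0.3(t+2)\big]+3\rho_jV_j(x).$$

Hence $G_j(x)-G_l(x)\ge\rho_j^2(0.7t+1.9)>0$.

At the origin this applies with $j=1$ and $V_1(0)=2$, giving $F(0)=51$. Finally, $G_j(x^*)<0$ for $j\le2J$ and $F\ge G_{2J+1}\ge0$, so $\min F=0$. ∎

### A simulated oracle

We compare the true run with a run in which the links are disclosed one at a time, in lexicographic order. The link $\ell_{j,0}$ is disclosed at the start of stage $j$. The *front* is the first undisclosed link $\ell_{j,i}$, where $i\ge1$. A direction is disclosed together with its link.

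Put $\omega=\rho_{2J}/(\sigma\lambda)$, so that $\sigma\omega\le\delta_j/240$ for every $j$. For the current front, define

$$F^-=\max\big\{G_0,\dots,G_{j-1},\ \Phi_j+30\rho_j\max\{0,\text{disclosed links}\}\big\},$$

$$P=\Phi_j+30\rho_j\ell_{j,i},\qquad\widehat P=\Phi_j+30\rho_j(b_{j,i}+\sigma_j\omega),\qquad F^+=\max\{F^-,P\}.$$

Then $F^-\le F^+\le F$. Neither $F^-$ nor $\widehat P$ depends on an undisclosed direction. Let $f^\pm$ be the envelopes of $F^\pm$, and let $p^\pm$ be the corresponding proximal points of a query $z$.

- If $\widehat P(p^-)\le F^-(p^-)$, the simulated oracle returns the value and gradient of $f^-$ at $z$.
- Otherwise it returns those of $f^+$ and discloses the front. We call such a query *revealing*.

For counting purposes, the evaluation at $x_0$ is treated as one additional rejected query. The simulation ends after $N+1$ queries or when the last link is disclosed. On data that come from no function of the class, the method may act arbitrarily, subject to its acceptance test.

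Choose $R_0\ge4$, independent of $d$ and of the random choices, such that $G_0$ exceeds all other $G_j$ and all functions $\widehat P$ on $\|x\|\ge R_0$. This is possible because those functions are at most $\frac12\|x\|^2+O(1+\|x\|)$.

A query is *regular* if $\|z\|\ge2R_0$, or if $|u^Tz|\le\omega$ for every direction $u$ that is undisclosed when the query is made.

**Lemma 2.5.** At a regular query, the simulated oracle returns the true $f(z)$ and $g(z)$, and $f(z)\ge6\rho_{2J}^2$. For fixed $N$, the probability that all queries are regular tends to 1 as $d\to\infty$, uniformly over methods.

**Proof.** If $F(p^\pm)=F^\pm(p^\pm)$, then $p^\pm$ is also the proximal point for $F$, since $F\ge F^\pm$. For agreement it suffices to prove this equality for the sign that the oracle uses.

If $\|z\|\ge2R_0$, the proximal point $\lambda z/(\lambda+2)$ of $G_0$ has norm at least $R_0$. All the proximal points then coincide, the query is not revealing, and $f(z)\ge7$.

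Now let $\|z\|<2R_0$. For an undisclosed direction $u$, the function $F^-$ is nondecreasing in $|u^Tx|$ when the other coordinates are fixed. Hence $|u^Tp^-|\le|u^Tz|\le\omega$. The same holds for $p^+$ if $u\ne u_{j,i}$. At both points, all links of later stages are therefore at most $\rho_j/5+2\sigma\omega<\rho_j/2$.

Suppose that the query is not revealing. By (7), the undisclosed links of stage $j$ are at most $b_{j,i}+\sigma_j\omega$ at $p^-$. Thus $G_j(p^-)\le F^-(p^-)$. Also $V_j(p^-)\ge\rho_j-\sigma\omega\ge\rho_j/2$. Lemma 2.4 gives $F(p^-)=F^-(p^-)\ge6\rho_j^2$.

Suppose that the query is revealing. Decreasing a positive coordinate $u_{j,i}^Tx$ increases $F^+$ at a rate of at most $30\rho_j\sigma_j$. The optimality of $p^+$ therefore gives $u_{j,i}^Tp^+\le\omega+30\rho_j\sigma_j/\lambda$. By (6), $30\rho_j\sigma_j^2/\lambda\le\delta_j/2$, so

$$\ell_{j,i}(p^+)\ge b_{j,i}(p^+)-\sigma\omega-\delta_j/2.$$

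By (7), this link exceeds the later links of its stage at $p^+$, and $V_j(p^+)\ge\rho_j-\delta_j\ge\rho_j/2$. Lemma 2.4 gives $F(p^+)=F^+(p^+)\ge6\rho_j^2$.

Finally, condition on the seed, the numbers $\tau_{j,i}$, the disclosed directions and the simulated history. Each undisclosed direction is still uniform in its group. A query with $\|z\|<2R_0$ has at most $4R_0^2/\omega^2$ coordinates of modulus greater than $\omega$. A union bound over queries and directions shows that an irregular query occurs with probability $O(1/d)$. ∎

**Lemma 2.6.** For every $Y\ge1$ there is $A$, depending only on $Y$, with the following property. If the front is in stage $j$, then for either sign, $F^\pm(p^\pm)\le Y\rho_j^2$ implies

$$\|p^\pm-a_j\|\le A\rho_j,\qquad\|z-p^\pm\|\le A\sigma\rho_j/\lambda.$$

**Proof.** Write $p=p^\pm$ and $Y_1=Y+9$. The last entry in the definition of $F^-$ gives $\|p-a_j\|\le Y_1\rho_j$ and $V_{j-1}(p)\le Y_1\rho_j$.

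Put $\rho_0=1$ and $a_0=0$. For $0\le l<j$ we have $\|p-a_l\|\le2\rho_l+Y_1\rho_j$, and substitution yields

$$G_l(p)\le-\rho_l^2+Y_2\rho_l\rho_j,$$

where $Y_2$ depends only on $Y$. Since $F^\pm(p)\ge-9\rho_j^2\ge-9\rho_l\rho_j$, the function $G_l$ can attain the maximum only if $\rho_l\le(Y_2+9)\rho_j$.

Each active function, including the entry of stage $j$, therefore has subgradients of norm at most $A\sigma\rho_j$ for a suitable $A\ge Y_1$. So does their maximum. It remains to use $\lambda(z-p)\in\partial F^\pm(p)$. ∎

The next two lemmas show that a chain can be explored only at low function values, and that this forces the reference value down.

**Lemma 2.7.** There is an absolute constant $X_0\ge1$ such that every regular revealing query in a chain $j$ has $f(z)\le X_0\rho_j^2$.

**Proof.** Put $t=\|p^--a_j\|/\rho_j$. Since the query is revealing,

$$G_{j-1}(p^-)\le F^-(p^-)<\widehat P(p^-)\le\rho_j^2(\tfrac12t^2+3t+52).$$

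If $t\ge20$, then $\|p^--a_{j-1}\|\ge(t-20)\rho_j$, and so

$$G_{j-1}(p^-)\ge\rho_j^2(\tfrac12t^2+10t-1300).$$

Thus $t<194$ and $\widehat P(p^-)\le20000\rho_j^2$.

Regularity gives $P(p^-)\le\widehat P(p^-)$. By Lemma 2.6 with $Y=20000$, and by $\sigma^2\le\lambda$,

$$f(z)=f^+(z)\le\widehat P(p^-)+\frac\lambda2\|z-p^-\|^2\le(20000+A^2)\rho_j^2.\qquad∎$$

Put $X=200X_0$. A valley $j$ is *low* if the reference value at its start is at most $X\rho_j^2$. For the first valley this value is $C_0\le51$.

**Lemma 2.8.** Let the method have memory $M$, and let $\beta\ge4\cdot10^8M$. Suppose that all queries are regular, all links are disclosed, and at most $r'$ queries are rejected. Then at most $4r'/m$ valleys are not low.

**Proof.** By Lemma 2.5 the run is a true run, so (3) holds with $f^*=0$. Let $Y_l\rho_{2l-1}^2$ be the reference value at the start of the $l$th valley. Since reference values do not increase, $Y_{l+1}\le10^4Y_l$.

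Call a chain *costly* if it contains more than $m/2$ rejections. There are at most $2r'/m$ costly chains.

Suppose that chain $2l$, with $l<J$, is not costly, and let $C'$ be the reference value at its end. By Lemma 2.7, it contains at least $m/2$ accepted values that are at most $X_0\rho_{2l}^2$. If $C'>2X_0\rho_{2l}^2$, each of these has slack at least $C'/2$, and (3) gives $mC'/4\le MY_l\rho_{2l-1}^2$. In either case,

$$Y_{l+1}\le\max\{X,10^{-4}Y_l\}.$$

Let $h_l$ be the least nonnegative integer with $Y_l\le10^{4h_l}X$. Then $h_1=0$. A costly chain raises $h_l$ by at most one, and any other chain gives $h_{l+1}\le\max\{0,h_l-1\}$.

Each index with $h_l>0$ is thus reached through a costly chain or through a strict decrease. There are no more strict decreases than costly chains, and the claim follows. ∎

The *period* of a wall consists of the queries made while it is the front, including the revealing one. Given $D,S>0$, call a wall of stage $j$ *cheap* if it is disclosed and the following conditions hold:

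1. Its period has at most $D$ queries, all regular and all accepted.
2. The total slack in its period is at most $S\rho_j^2$.
3. The reference value at the revealing query is at most $X\rho_j^2$.

**Lemma 2.9.** There is an absolute constant $A_1$ such that each wall is cheap with probability at most

$$\frac{qS}{\beta}+\frac{A_1D\beta q^2}{\lambda}.$$

**Proof.** Put $E=\widehat P(p^-)-F^-(p^-)$. We first show that, at the revealing query of a cheap wall,

$$f^-(z)+E-\zeta\le f^+(z)\le f^-(z)+E,\qquad\zeta=A_1\sigma^2\rho_j^2/\lambda.\tag{9}$$

The upper bound follows by using $p^-$ in the minimization that defines $f^+$, since $F^+(p^-)\le\widehat P(p^-)$.

For the lower bound, note that $f^-(z)\le f^+(z)\le X\rho_j^2$, so Lemma 2.6 applies to both proximal points with $Y=X$. On the ball $\|x-a_j\|\le A\rho_j$, the function $P$ is Lipschitz with constant $(A+33)\sigma\rho_j$. Hence

$$\begin{aligned}f^+(z)&\ge P(p^+)\ge P(p^-)-2A(A+33)\sigma^2\rho_j^2/\lambda,\\ P(p^-)&\ge\widehat P(p^-)-60\rho_j\sigma\omega\ge F^-(p^-)+E-60\rho_j^2/\lambda,\\ F^-(p^-)&\ge f^-(z)-A^2\sigma^2\rho_j^2/(2\lambda).\end{aligned}$$

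This proves (9).

Now fix the seed and all random choices except the position $\tau$ of this wall. The simulation before its period does not depend on $\tau$. Continue from there as if every answer came from $f^-$. This gives queries $z_1,z_2,\dots$, reference values $C^{(s)}$, and numbers $d_s=C^{(s)}-f^-(z_s)$, none of which depends on $\tau$.

The value $E_s(\tau)$ of $E$ at $z_s$ is affine in $\tau$ with slope $-60\beta\rho_j^2$. The simulation follows this sequence of queries up to the first $s$ with $E_s(\tau)>0$.

Let $\bar s\le D$ be the largest index such that the queries before it in this sequence are all accepted, with total slack at most $S\rho_j^2$. If there is no such index, the wall cannot be cheap.

A cheap wall is disclosed at some $s\le\bar s$, with $0\le C^{(s)}-f^+(z_s)\le S\rho_j^2$. By (9),

$$\max\{0,d_s-S\rho_j^2\}\le E_s(\tau)\le d_s+\zeta.$$

These intervals have length at most $d_s+\zeta$ for $s<\bar s$, and at most $S\rho_j^2+\zeta$ for $s=\bar s$. Their total length is at most $2S\rho_j^2+D\zeta$. Since $\tau$ has density $4q$, the probability is at most

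$$\frac{4q(2S\rho_j^2+D\zeta)}{60\beta\rho_j^2}\le\frac{qS}\beta+\frac{A_1D\beta q^2}\lambda.\qquad∎$$

## 3 Global complexity

Throughout this section, $M\ge1$ is real, $r\ge0$ is an integer, and $c$ denotes a positive absolute constant.

**Theorem 3.1.** For the class in Assumption 1, with $\kappa\ge500$, $\Lambda\ge10$ and unrestricted dimension,

$$N^*(M,r)\asymp\sqrt\kappa\,\Lambda+\frac{\kappa\Lambda^2}{M(r+\Lambda)}.$$

The lower bound holds for randomized methods, and the upper bound is attained by a deterministic method.

**Proof.** *Upper bound.* Let $I=\lceil\log_2(\Delta/\epsilon)\rceil$. Run Algorithm 1 with $\alpha=\Delta/4,\Delta/8,\dots$, a total of $I$ times, carrying over the iterate and the reference value.

In each run, centre the ball at the current iterate and take $R^2=8\alpha/\mu$. By uniform convexity the ball contains $x^*$, and $\Gamma=8\kappa$. Choose

$$\nu=\min\{1+\lfloor r/I\rfloor,\lfloor\sqrt\Gamma\rfloor\}.$$

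By Lemmas 2.1–2.3, the method has memory $M$, rejects at most $r$ points, and ends with error at most $\epsilon$. The number of trial points is

$$O\Big(I\sqrt\kappa+\frac{I\kappa}{M(1+r/I)}\Big),$$

which is the required bound.

*Lower bound.* After rescaling $x$ and $f$, we may assume that $L=\lambda=\kappa-1$, $\mu=\lambda/\kappa$ and $\Delta=51$. The functions (8) then satisfy Assumption 1.

Take $J=\lfloor\Lambda/10\rfloor\ge\Lambda/20$, so that $6\rho_{2J}^2>\epsilon$. Let $N=N^*(M,r)$. For each choice of $q$ and $\beta$ below, take $d$ so large that an irregular query occurs with probability less than $1/10$. In that dimension, consider a method as in the definition of $N^*$.

By Lemma 2.5, the following event then has probability greater than $2/5$:

$$\text{all queries are regular, all links are disclosed, and at most }r'=r+1\text{ queries are rejected.}\tag{10}$$

First take $\beta=1$ and $q=m=\lfloor\sqrt{\lambda/480}\rfloor$. Each query discloses at most one link with $i\ge1$, and an $\epsilon$-optimal value can appear only after the last disclosure. Hence

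$$N\ge2Jm\ge c\sqrt\kappa\,\Lambda.\tag{11}$$

Next take

$$q=\lceil40r'/J\rceil,\qquad\beta=\big\lceil M\max\{80X,4\cdot10^8\}\big\rceil.$$

Since $\beta q=O(M(r+\Lambda)/\Lambda)$, it remains to prove that $N\ge c\lambda J/(\beta q)$. If $\lambda<480\beta^2q^2$, this follows from (11). Otherwise (6) holds, and we put

$$S=\frac{8MX}{q},\qquad D=\frac{\lambda}{10A_1\beta q^2}.$$

Suppose that $N+1\le DJq/4$. On the event (10), each wall that is not cheap belongs to at least one of four groups.

- Its valley is not low. By Lemma 2.8, there are at most $4r'q/m\le4r'$ such walls.
- Its period contains a rejection. There are at most $r'$ such walls.
- Its period has more than $D$ queries. There are at most $Jq/4$ such walls.
- Its valley is low and its period has slack greater than $S\rho_j^2$. By (3), a low valley has total slack at most $MX\rho_j^2$. There are thus at most $JMX/S=Jq/8$ such walls.

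Since $5r'\le Jq/8$, at least half of the $Jq$ walls are cheap on the event (10).

On the other hand, Lemma 2.9 shows that each wall is cheap with probability at most $1/5$. By Markov's inequality, at least half of them are cheap with probability at most $2/5$. This contradicts the probability of (10). Therefore

$$N+1>\frac{DJq}4=\frac{\lambda J}{40A_1\beta q}.$$

As $N\ge1$ by (11), the proof is complete. ∎

**Theorem 3.2.** For the class in Assumption 2, with $K\ge4$ and unrestricted dimension,

$$N^*(M,r)\asymp\sqrt K+\frac K{M(r+1)}.$$

Again the lower bound holds for randomized methods, and the upper bound is attained by a deterministic method.

**Proof.** For the lower bound, put $\Delta=e^{10}\epsilon$ and $\mu=2\Delta/R^2$. Every function satisfying Assumption 1 then satisfies Assumption 2, with $\Lambda=10$ and $\kappa=K/(2e^{10})$. Theorem 3.1 applies when $K\ge10^8$. For $4\le K<10^8$ it is enough that $N^*\ge1$, as the function $\frac L2\|x-x^*\|^2$ with $\|x^*\|=R$ shows.

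For the upper bound, let $I$ be the least integer with $2^I\epsilon\ge LR^2/2$. For $l=I-1,\dots,0$, run Algorithm 1 with the ball of radius $R$ about $x_0$ and with

$$\alpha=2^{l-1}\epsilon,\qquad\Gamma=2^{1-l}K\ge1,\qquad\nu=\min\{1+\lfloor2^{-l/2}r/4\rfloor,\lfloor\sqrt\Gamma\rfloor\}.$$

The condition $\|x-x^*\|\le2R$ is preserved between runs. By Lemma 2.3, the final error is at most $\epsilon$. By Lemma 2.2, there are at most $\frac r4\sum_{l\ge0}2^{-l/2}\le r$ rejections.

Since $1+\lfloor2^{-l/2}r/4\rfloor\ge2^{-l/2}(r+1)/8$, run $l$ uses

$$O\Big(2^{-l/2}\Big(\sqrt K+\frac K{M(r+1)}\Big)\Big)$$

trial points. Summation over $l$ completes the proof. ∎

**Corollary 3.3.** (a) Let $K\ge4$. Suppose that a deterministic method using values and gradients reaches accuracy $\epsilon$ within $N$ trial points under Assumption 2, in every dimension. Then, on some function, at least $cK/N-1$ of its evaluations exceed the best value found earlier.

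(b) Let $\kappa\ge500$ and $\Lambda\ge10$. Suppose that a method takes descent directions and accepts steps only when (2) holds, as the non-quasi-Newton method of [1] does. If it is $(N,r)$-successful on every function satisfying Assumption 1, in every dimension, then

$$N\,(M_0+1)\,(r+\Lambda)\ge c\,\varepsilon_1\kappa\Lambda^2.$$

**Proof.** For (a), declare a point accepted exactly when its value does not exceed the best earlier value. This gives memory 1, and Theorem 3.2 applies. Part (b) follows from Lemma 2.1 and Theorem 3.1. ∎

The lower bounds above need a large dimension. For deterministic methods that never reject, the restriction is already present in one variable, where it excludes superlinear convergence.

**Theorem 3.4.** Let $n=1$ and $\kappa\ge300M^2$. Suppose that a deterministic method of memory $M$ never rejects a trial point on any function satisfying Assumption 1. Then, on a quadratic with curvature $\mu$ and $f_0-f^*=\Delta$,

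$$|x_k-x^*|\ge2^{-1-40Mk/\kappa}\,|x_0-x^*|\quad\text{for every }k.$$

**Proof.** By an affine change of variable and of values, take $f(x)=x^2$ and $x_0=1$. Let $1=b_0>b_1>\cdots$ be the successive record minima of the points $x_k$. Let $\widehat C_i$ be the reference value when $b_{i+1}$ is tried.

The function $x^2+(\kappa-1)\max\{0,b_i-x\}^2$ belongs to the class and gives the same answers before that trial. The trial must be accepted for this function too, so

$$d_i:=\widehat C_i-b_{i+1}^2\ge(\kappa-1)(b_i-b_{i+1})^2.$$

By (3), $\sum_{l\ge i}d_l\le M\widehat C_i$.

Put $t=\lfloor(\kappa-1)/(32M)\rfloor$, so that $t\ge8M$ and $t\ge\kappa/(40M)$. Suppose that $b_i>0$ and $\widehat C_i\le8b_i^2$, as is true for $i=0$. By the Cauchy–Schwarz inequality, each of the next $t$ records lies within

$$\sqrt{tM\widehat C_i/(\kappa-1)}\le b_i/2$$

of $b_i$. If there is a further record, then

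$$t\,\widehat C_{i+t}\le\sum_{l=i}^{i+t-1}(d_l+b_{l+1}^2)\le(8M+t)b_i^2.$$

Hence $\widehat C_{i+t}\le2b_i^2\le8b_{i+t}^2$. Induction gives $x_k\ge2^{-\lceil k/t\rceil}$, which proves the theorem. ∎

**Remark.** Some condition like (3) is necessary. Under the plain maximum rule $f_{k+1}\le\max\{f_k,f_{k-1}\}$, with no forcing term, a method can return to $x_0$ after every step and keep its reference value at $f_0$. Interleaving such returns with the method of Theorem 3.1 for $M=\sqrt\kappa$ and $r=0$ gives $O(\sqrt\kappa\,\Lambda)$ evaluations without any rejection. The accumulated sum in (2) prevents this, which is why the window length $M_0$ enters Corollary 3.3.

## References

[1] Liu H W. Global convergence of the non-quasi-Newton method with non-monotone line search for unconstrained optimization problem. Ninth International Symposium on Operations Research and Its Applications, 2010.

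[2] Yuan Y X, Byrd R H. Non-quasi-Newton updates for unconstrained optimization. J Comput Math, 1995, 13: 95–107.

[3] Grippo L, Lampariello F, Lucidi S. A nonmonotone line search technique for Newton's method. SIAM J Numer Anal, 1986, 23: 707–716.

[4] Toint Ph L. Non-monotone trust-region algorithms for nonlinear optimization subject to convex constraints. Math Program, 1997, 77: 69–94.

[5] Zhang H, Hager W W. A nonmonotone line search technique and its application to unconstrained optimization. SIAM J Optim, 2004, 14: 1043–1056.

[6] Dai Y H. On the nonmonotone line search. J Optim Theory Appl, 2002, 112: 315–330.

[7] Cartis C, Sampaio Ph R, Toint Ph L. Worst-case evaluation complexity of non-monotone gradient-related algorithms for unconstrained optimization. Optimization, 2015, 64: 1349–1361.

[8] Grapiglia G N, Sachs E W. On the worst-case evaluation complexity of non-monotone line search algorithms. Comput Optim Appl, 2017, 68: 555–577.

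[9] Ding L, Jin Q, Yang J, Zhou B. On the complexity of the BFGS method for smooth convex optimization without strong convexity. arXiv:2608.16009, 2026.

[10] Nemirovski A S, Yudin D B. Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.

[11] Nesterov Y. Lectures on Convex Optimization, 2nd ed. Springer, 2018.

[12] Drori Y, Taylor A. On the oracle complexity of smooth strongly convex minimization. arXiv:2101.09740, 2021.

[13] Beck A, Teboulle M. Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems. IEEE Trans Image Process, 2009, 18: 2419–2434.

[14] Nesterov Y, Gasnikov A, Guminov S, Dvurechensky P. Primal–dual accelerated gradient methods with small-dimensional relaxation oracle. Optim Methods Softw, 2021, 36: 773–810.

[15] Kornowski G, Shamir O. Open problem: Anytime convergence rate of gradient descent. Conference on Learning Theory, 2024.

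[16] Liu K, Ye Y. Silver rate is (almost) optimal for gradient descent: The strongly convex case. arXiv:2609.26873, 2026.

[17] Guzmán C, Nemirovski A. On lower complexity bounds for large-scale smooth convex optimization. J Complexity, 2015, 31: 1–14.

[18] Woodworth B, Srebro N. Tight complexity bounds for optimizing composite objectives. Advances in Neural Information Processing Systems 29, 2016.

[19] Lan G. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. Math Program, 2015, 149: 1–45.

[20] O'Donoghue B, Candès E. Adaptive restart for accelerated gradient schemes. Found Comput Math, 2015, 15: 715–732.
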